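# Nonlinear SPDE driven by Lévy noise: a sharp growth condition for invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a pointwise multiplicative Lévy noise may grow before the Dirichlet $p$-Laplace equation on a bounded domain of $\mathbb R^d$ loses its invariant measure. Let $\max\{1,\frac{2d}{d+2}\}<p<2$, let the jump intensity have infinite mass, and let $G\ge1$ be continuous and nondecreasing with $\int^\infty G^{-2/p}<\infty$. We construct an order-preserving jump coefficient, globally Lipschitz in $u$ and of growth $G(|u|)$, for which the mass of every solution grows linearly in time, almost surely. Hence there is no invariant measure. Conversely, an invariant measure exists, without any smallness assumption, if $d=1$ and the integral diverges, or if $d$ is arbitrary and $G(r)=(1+r)^{p/2}$. Our coefficient is Lipschitz in $x$ locally uniformly in $u$. For $d=1$ we show that no such example can be Lipschitz in $x$ uniformly in $u$.

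## 1. Introduction

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. On a stochastic basis satisfying the usual conditions, consider independent Brownian motions $(\beta_n)$ and an independent Poisson random measure $N$ with $\sigma$-finite intensity $m$ on a mark space $E$. Write $\widetilde N$ for the compensated measure. We are concerned with invariant measures of

$$
du-\operatorname{div}\big(A(x,u,\nabla u)+\vec F(u)\big)dt=\sum_n h_n(u)\,d\beta_n+\int_E\eta(x,u;z)\,\widetilde N(dz,dt),\qquad u|_{\partial D}=0, \tag{1.1}
$$

where $A$ is $p$-coercive with constant $C_1$ and $\vec F$ is Lipschitz. With $\phi(X)=|X|^{p-2}X$, the model case is

$$
du-\operatorname{div}\phi(\nabla u)\,dt=\sum_n h_n(u)\,d\beta_n+\int_E\eta(x,u;z)\,\widetilde N(dz,dt),\qquad u|_{\partial D}=0. \tag{1.2}
$$

In [10], Kavin and Majee proved that (1.1) is well posed for $p>2$. They obtained an invariant measure [10, Theorem 2.5] under a dissipativity condition of the form

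$$
C+2C_1\|\nabla v\|_{L^p}^p-\sum_n\|h_n(v)\|_{L^2}^2-\int_E\|\eta(\cdot,v;z)\|_{L^2}^2\,m(dz)\ge\delta\|v\|_{L^2}^p . \tag{1.3}
$$

For noise of growth $|u|^\vartheta$, such an inequality holds when $2\vartheta<p$, and it is a smallness condition when $2\vartheta=p$.

For $p<2$, invariant measures of the $p$-Laplace equation are known for additive Wiener noise [12, 8]; see [1] for a recent account. Pure jump noise is treated in [15] under an additional restriction on the coefficients. In [6], the restriction on the size of a Lipschitz noise is removed at the price of a stronger hypothesis on the drift. The work closest to our question is that of Dareiotis, Gess and Tsatsoulis [5]. Using a weighted $L^1$-contraction, they showed that the Dirichlet porous medium equation stays ergodic under pointwise Wiener noise of linear growth and arbitrary size. Equation (1.2) also has an $L^1$-contraction structure, so one might expect that it needs no condition like (1.3).

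### 1.1. Aim and outline of the paper

We show that this expectation fails for $\max\{1,\frac{2d}{d+2}\}<p<2$, and we locate the threshold. For noise of growth $G(|u|)$, we prove the following.

1. If $\int^\infty G^{-2/p}<\infty$ and $m(E)=\infty$, then (1.2) may have no invariant measure.
2. An invariant measure always exists if $G(r)=(1+r)^{p/2}$. When $d=1$, divergence of the integral suffices.
3. The noise in our example satisfies the hypotheses of [10] on the noise coefficients, except that its Lipschitz constant in $x$ is only locally bounded in $u$. For $d=1$ this exception is unavoidable.

The example rests on a ratchet effect. A mean-zero, spatially periodic jump noise can make the mean of $\phi(u_x)$ positive while the mean of $u_x$ is negative, so that mass moves uphill. We place such noises on nested shells. The shell on which $u$ climbs from $L$ to $2L$ needs a width of order $LG(L)^{-2/p}$. If these widths are summable, the shells pump mass to infinite height.

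Directed transport by unbiased noise, including Poisson shot noise, is familiar for particles in periodic potentials [13, 14]. Our comparison argument borrows the perturbed test functions of Evans [7] and the duality gap of Brezis and Ekeland [3].

Section 2 contains the assumptions, the main results and two basic tools. The example is constructed in Section 3, and the existence results are proved in Section 4.

## 2. Technical framework and statement of the main results

The letter $C$ denotes a constant that may change from line to line, and $p'=p/(p-1)$. We always assume $p>p_d:=\max\{1,\frac{2d}{d+2}\}$, so that $W_0^{1,p}$ embeds compactly in $L^2=L^2(D)$.

### 2.1. Technical assumptions

**(A.1)** $A$ is a Carathéodory function with $A(x,\xi,X)\cdot X\ge C_1|X|^p-K_1(x)$, where $C_1>0$ and $K_1\in L^1$. The flux $\vec F$ is Lipschitz.

**(A.2)** $\sum_nh_n(0)^2<\infty$ and $\sum_n|h_n(\xi)-h_n(\xi')|^2\le C|\xi-\xi'|^2$.

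**(A.3)** $\eta$ is measurable, and there are $\lambda^*\in[0,1)$ and $\gamma\in L^2(E,m)$ with $0\le\gamma\le1$ such that
$$|\eta(x,0;z)|\le C\gamma(z),\qquad|\eta(x,\xi;z)-\eta(x,\xi';z)|\le\lambda^*\gamma(z)|\xi-\xi'|.$$

**(A.4)** For each $R$ there is $L_\eta(R)<\infty$ such that $|\eta(x,\xi;z)-\eta(y,\xi;z)|\le L_\eta(R)\gamma(z)|x-y|$ whenever $|\xi|\le R$.

The hypotheses on $h_n$ and $\eta$ in [10] are (A.2)–(A.4) with $L_\eta$ bounded.

Let $G:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. We say that the noise *has growth $G$* if, for some constant $C$,
$$\sum_nh_n(\xi)^2+\int_E\eta(x,\xi;z)^2\,m(dz)\le C\,G(|\xi|)^2\qquad\text{for all }x,\xi.$$
Under (A.2)–(A.3), every noise has growth $1+r$.

### 2.2. Notion of solution and main theorems

**Definition 2.1.** A solution of (1.1) with datum $u_0\in L^2$ is an adapted càdlàg $L^2$-valued process $u$ such that, for every $T$:

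- $u\in L^2(\Omega;L^\infty(0,T;L^2))\cap L^p(\Omega\times(0,T);W_0^{1,p})$;
- $A(x,u,\nabla u)$ and $\vec F(u)$ belong to $L^{p'}(\Omega\times(0,T)\times D)^d$;
- the integrated form of (1.1) holds in $W^{-1,p'}$.

Under (A.2)–(A.3), equation (1.2) has a monotone coercive drift and noise coefficients that are Lipschitz on $L^2$. It therefore has a unique solution [4]. Monotonicity gives $\mathbb E\|u(t)-\tilde u(t)\|_{L^2}^2\le e^{Ct}\|u_0-\tilde u_0\|_{L^2}^2$, so the solutions define a Feller semigroup $(P_t)$ on $L^2$. For (1.1) with $p>2$ and the hypotheses of [10], the same facts are [10, Theorem 2.3 and Lemma 5.4], with càdlàg paths supplied by [9]. By an invariant measure we mean an invariant probability measure on $L^2$.

**Theorem 2.1 (Non-existence).** *Let $p_d<p<2$, $m(E)=\infty$ and $\int_0^\infty G(r)^{-2/p}dr<\infty$. There is a coefficient $\eta$ of growth $G$, smooth in $(x,\xi)$ and satisfying (A.3)–(A.4), with the following property. For every $u_0\in L^2$, the solution of (1.2) with all $h_n=0$ satisfies*
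$$\liminf_{t\to\infty}\frac1t\int_Du(t,x)\,dx\ge1\qquad\mathbb P\text{-a.s.}$$
*In particular, $(P_t)$ has no invariant measure.*

**Theorem 2.2 (Existence).** *Assume (A.1)–(A.3) and one of the following:*

- *(a) the noise has growth $(1+r)^{p/2}$, which is automatic if $p\ge2$;*
- *(b) $d=1$, and the noise has growth $G$ with $\int_0^\infty G^{-2/p}=\infty$;*
- *(c) $d=1$, and (A.4) holds with $L_\eta$ bounded.*

*Then, for any solution of (1.1), the measures $\frac1T\int_0^T\operatorname{Law}(u(t))\,dt$, $T\in\mathbb N$, are tight on $L^2$. Consequently, an invariant measure exists whenever the solutions define a Feller semigroup. This applies to (1.2), and to the equation of [10] without condition (1.3).*

Part (a) is elementary for $p>2$. Its content is the critical growth for $p\le2$ with an arbitrary constant. The two theorems together give the following.

**Corollary 2.3.** *Let $m(E)=\infty$ and consider (1.2) under (A.2)–(A.4). An invariant measure exists for every noise if and only if $p\ge2$. For $p_d<p<2$, one exists for every noise of growth $(1+r)^\vartheta$ if and only if $\vartheta\le p/2$. If moreover $d=1$, one exists for every noise of growth $G$ if and only if $\int_0^\infty G^{-2/p}=\infty$.*

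### 2.3. Itô–Lévy formula and an a-priori estimate

We use the following standard form of Itô's formula. Put $\mathcal R_\Phi(v,\delta)=\Phi(v+\delta)-\Phi(v)-\Phi'(v)\delta$.

**Lemma 2.4.** *Let $v$ be adapted and càdlàg in $L^2$, with $v\in L^2(\Omega;L^\infty(0,T;L^2))\cap L^p(\Omega\times(0,T);W^{1,p})$. Suppose that, in distributions,*
$$dv=(\operatorname{div}Q+f)\,dt+\sum_nf_n\,d\beta_n+\int_E\delta\,\widetilde N(dz,dt),$$
*where the coefficients are predictable, $Q$ is $p'$-integrable, and $f,(f_n),\delta$ are square integrable. Let $\Phi\in C^2(\mathbb R)$ have bounded second derivative, and assume $\Phi'(v)\in W_0^{1,p}$ a.e. Then*
$$
\begin{aligned}
\int_D\Phi(v(t))={}&\int_D\Phi(v(0))+\int_0^t\!\!\int_D\Big(-\Phi''(v)\nabla v\cdot Q+\Phi'(v)f+\tfrac12\Phi''(v)\sum_nf_n^2\Big)\\
&+\int_0^t\!\!\int_E\int_D\mathcal R_\Phi(v(s-),\delta)\,dx\,N(dz,ds)\\
&+\sum_n\int_0^t(\Phi'(v),f_n)_{L^2}\,d\beta_n+\int_0^t\!\!\int_E(\Phi'(v(s-)),\delta)_{L^2}\,\widetilde N(dz,ds),
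\end{aligned}
$$
*and the last line is a martingale.*

*Proof.* Mollify in $x$, apply the scalar formula, integrate against a cutoff $\zeta\in C_c^\infty(D)$, and remove the mollification. Then let $\zeta\uparrow1$, with $|\nabla\zeta|\le C/\operatorname{dist}(x,\partial D)$ supported in a shrinking boundary strip. The only extra term is $\int\Phi'(v)Q\cdot\nabla\zeta$, and it tends to zero by Hardy's inequality. The martingale property follows from the Burkholder–Davis–Gundy inequality. ∎

**Lemma 2.5.** *Assume (A.1)–(A.3), and let the noise have growth $G$. There is $C_2\ge1$ such that every solution satisfies*
$$\mathbb E\int_0^t\!\!\int_D\frac{|\nabla u|^p}{G(C_2(1+|u|))^2}\le C(1+t). \tag{2.1}$$
*Moreover,*
$$\mathbb E\|u(t)\|_{L^1}+\mathbb E\int_0^t\!\!\int_D\frac{|\nabla u|^p}{(1+|u|)^2}\le C(1+t). \tag{2.2}$$

*Proof.* We have $|\eta(x,\xi;z)|\le\lambda^*|\xi|+C$ with $\lambda^*<1$. Hence there is $C_2$ such that $|\xi|\le C_2(1+|\xi+\alpha\eta(x,\xi;z)|)$ for all $\alpha\in[0,1]$.

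Apply Lemma 2.4 to $u$, with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(\xi)=G(C_2(1+|\xi|))^{-2}$. Then $\Phi''(u)\le G(|u|)^{-2}$ and $\mathcal R_\Phi(u,\eta)\le\eta^2G(|u|)^{-2}$, so the second-order terms have mean at most $Ct$. By the Gauss–Green theorem, $\int_D\Phi''(u)\vec F(u)\cdot\nabla u=0$. Coercivity now gives (2.1), together with $\mathbb E\int_D\Phi(u(t))\le C(1+t)$. The choice $G(r)=1+r$ gives (2.2). ∎

By (2.2), the linear rate in Theorem 2.1 cannot be improved.

From now on, $\Upsilon$ denotes the convex function that vanishes on $(-\infty,0]$ and has $\Upsilon''(\xi)=(2-|4\xi-2|)^+$. It satisfies
$$\xi-1\le\Upsilon(\xi)\le\xi^+,\qquad\Upsilon'=1\text{ on }[1,\infty),\qquad\mathbf 1_{[1/4,3/4]}\le\Upsilon''\le2\cdot\mathbf 1_{[0,1]},\qquad0\le\mathcal R_\Upsilon(v,\delta)\le\delta^2.$$

## 3. Non-existence of an invariant measure

In this section $p_d<p<2$. We measure the defect in the relation $Q=\phi(X)$ by
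$$\Gamma(X,Q)=\frac{|X|^p}p+\frac{|Q|^{p'}}{p'}-X\cdot Q\ge0,$$
which vanishes when $Q=\phi(X)$. Young's inequality, applied to $\phi(Z)\cdot X$ and to $Q\cdot Z$, yields
$$(\phi(Z)-Q)\cdot(X-Z)\le\Gamma(X,Q)\qquad\text{for every }Z. \tag{3.1}$$

### 3.1. The cell problem

#### 3.1.1. Deterministic flow

Let $\mathbb T=\mathbb R/\mathbb Z$. For $s\in\mathbb R$, $f\in C^\infty(\mathbb T)$ and $w_0\in H^1(\mathbb T)$, consider
$$w_\tau=\phi(s+w_{yy})+f,\qquad w(0)=w_0. \tag{3.2}$$
To define the solution, let $v$ be the $L^2(\mathbb T)$-gradient flow of $\frac1p\int|s+v_y|^p$ with forcing $f'$ and datum $w_0'$; see [2]. Set $w(\tau)=w_0+\int_0^\tau(\phi(s+v_y)+f)$. Then $w_y=v$ and $w\in C([0,\infty);H^1)\cap L^p_{\rm loc}([0,\infty);W^{2,p})$.

**Lemma 3.1.** *Solutions $w,\tilde w$ with data $(s,f,w_0)$ and $(\tilde s,\tilde f,\tilde w_0)$ satisfy*
$$\max(w-\tilde w)(\tau)\le\max(w_0-\tilde w_0)+\tau\big(\max(f-\tilde f)+2|s-\tilde s|^{p-1}\big).$$

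*Proof.* Consider the implicit Euler scheme $w^{i+1}=w^i+\kappa(\phi(s+w^{i+1}_{yy})+f)$. Its $y$-derivative is the resolvent scheme for $v$. Thus $\phi(s+w^{i+1}_{yy})\in H^1$, and so $w^{i+1}\in C^2$.

At a maximum point of $w^{i+1}-\tilde w^{i+1}$ we have $w^{i+1}_{yy}\le\tilde w^{i+1}_{yy}$. Since $\phi$ is increasing and $|\phi(a)-\phi(b)|\le2|a-b|^{p-1}$, the estimate holds for the scheme.

As $\kappa\to0$, the $y$-derivatives converge in $L^2$ at each time, and the fluxes converge weakly in $L^{p'}$ by Minty's argument. The spatial means therefore converge too, so the scheme converges to $w$ uniformly in $y$. ∎

The next lemma is the source of the ratchet. Its analogue for $p=2$ is false.

**Lemma 3.2.** *There are $g\in C^\infty(\mathbb T)$ and $\tau_*,\Delta>0$ such that $\int_{\mathbb T}\phi^{-1}(g)=0$, while the solution of $w_\tau=\phi(w_{yy})$, $w(0)=g$, equals the constant $\Delta$ for $\tau\ge\tau_*$.*

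*Proof.* Along this flow,
$$\frac d{d\tau}\|w_y\|_{L^2}^2=-2\|w_{yy}\|_{L^p}^p\le-2\|w_y\|_{L^2}^p.$$
Since $p<2$, the solution becomes a constant $\mathcal T(w_0)$ in finite time. Let $\mathcal M(w_0)$ be the unique number with $\int\phi^{-1}(w_0-\mathcal M(w_0))=0$. Both functionals are odd, preserve order and commute with the addition of constants. In particular, they are continuous in the uniform norm. It suffices to find a smooth function on which they differ, because we can then subtract a constant and, if necessary, change the sign.

Suppose that they agree on smooth functions, and hence on $H^1$. As $\mathcal T$ is conserved by the flow, we obtain
$$\int_{\mathbb T}\phi^{-1}\big(w(\tau)-\mathcal M(w_0)\big)=0\qquad\text{for all }\tau.$$
Let $w_0$ be smooth. The norm $\|w_{yy}(\tau)\|_{L^p}$ is nonincreasing, and $w_{yy}(\tau)\rightharpoonup w_0''$ as $\tau\to0$. The convergence is therefore strong, and $(w(\tau)-w_0)/\tau\to\phi(w_0'')$ in $L^{p'}$. Since $p'>2$, the function $\phi^{-1}$ is $C^1$. Differentiating at $\tau=0$ gives
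$$\int_{\mathbb T}|w_0-\mathcal M(w_0)|^{p'-2}\phi(w_0'')\,dy=0.$$

Take $w_0(y)=\sin2\pi y+Kn^{-2}w_1(ny)$ with $w_1\in C^\infty(\mathbb T)$, and let $n\to\infty$. We get
$$\int_{\mathbb T}\int_{\mathbb T}|\sin2\pi y|^{p'-2}\,\phi\big(-4\pi^2\sin2\pi y+Kw_1''(y')\big)\,dy'\,dy=0.$$
Divide by $K^{p-1}$ and let $K\to\infty$. Then $\int\phi(w_1'')=0$ for every smooth $w_1$. By approximation, $\int\phi(f)=0$ for every bounded $f$ of mean zero. But if $f=2$ on one third of $\mathbb T$ and $f=-1$ elsewhere, then $\int\phi(f)=(2^{p-1}-2)/3\ne0$. ∎

#### 3.1.2. Effective flux

Let $\Pi$ be a Poisson process of rate $\lambda$, and consider
$$dw=\phi(s+w_{yy})\,d\tau+g\,(d\Pi-\lambda\,d\tau),\qquad w(0)=0. \tag{3.3}$$
This is solved pathwise: we use (3.2) with $f=-\lambda g$ between jumps and add $g$ at each jump. The function $sy+w_y$ then solves the one-dimensional $p$-Laplace equation with additive noise $g'$. Its mean slope is $s$, and the growth rate of $w$ is its mean flux.

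**Proposition 3.3.** *There are $\lambda,j_0,s_*>0$ with the following property. For every $j\in(0,j_0]$ there is a slope $s=s(j)\le-s_*$ for which the solution of (3.3) satisfies*
$$\mathbb E\|w(\tau)-j\tau\|_{L^\infty}^{p'}=o(\tau^{p'})\quad(\tau\to\infty),\qquad\mathbb E\int_0^\tau\|w_{yy}\|_{L^p}^p\le C\tau. \tag{3.4}$$

*Proof.* **Step (i): the growth rate exists.** Comparison with spatially constant solutions gives
$$\|w(\tau)-\phi(s)\tau\|_{L^\infty}\le\|g\|_{L^\infty}(\Pi_\tau+\lambda\tau), \tag{3.5}$$
and $\max w(\tau)\le\max w(\tau')+C(\tau-\tau'+\Pi_\tau-\Pi_{\tau'})$ for $\tau'\le\tau$.

Let $X_{k,n}$ be the maximum at time $n$ of the solution started from $0$ at time $k$. Lemma 3.1 gives $X_{0,n}\le X_{0,k}+X_{k,n}$. This family is stationary, ergodic and integrable. By Kingman's theorem [11] and the preceding bounds, $\max w(\tau)/\tau$ converges a.s. to a finite constant $a(s)$. Lemma 3.1 and (3.5) show that
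$$|a(s)-a(\tilde s)|\le2|s-\tilde s|^{p-1},\qquad|a(s)-\phi(s)|\le2\lambda\|g\|_{L^\infty}. \tag{3.6}$$

The energy identity reads
$$\mathbb E\|w_y(\tau)\|_{L^2}^2+2\,\mathbb E\int_0^\tau\!\!\int_{\mathbb T}\phi(s+w_{yy})w_{yy}=\lambda\|g'\|_{L^2}^2\,\tau.$$
It gives the second bound in (3.4), and also $\mathbb E(\operatorname{osc}w(\tau))^2\le C\tau$. Thus $\|w(\tau)/\tau-a(s)\|_{L^\infty}\to0$ in probability. By (3.5), the convergence also holds in $L^{p'}(\Omega)$.

**Step (ii): $a(0)>0$ for small $\lambda$.** Since $\int\phi^{-1}(g)=0$, there is a periodic $W$ with $\phi(W'')=\lambda g$. It is a stationary solution between jumps, and $\operatorname{osc}W=O(\lambda^{1/(p-1)})$.

Let $T_i$ be the jump times and $\mu_i=\min w(T_i-)$, so that $w(T_i)\ge\mu_i+g$. If $T_{i+1}-T_i>\tau_*$, compare $w$ for a time $\tau_*$ with the solution in Lemma 3.2, and afterwards with $W$ plus a constant. This gives
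$$\mu_{i+1}-\mu_i\ge\Delta-\lambda\tau_*\|g\|_{L^\infty}-\operatorname{osc}W.$$
The opposite case has probability at most $\lambda\tau_*$, and there $\mu_{i+1}-\mu_i\ge-(1+\lambda\tau_*)\|g\|_{L^\infty}$. These lower bounds are i.i.d., and their mean tends to $\Delta$ as $\lambda\to0$. For small $\lambda$, the law of large numbers gives $a(0)>0$.

Fix such a $\lambda$. By (3.6), $j_0:=a(-s_*)>0$ for some $s_*>0$, and $a(s)\to-\infty$ as $s\to-\infty$. The intermediate value theorem provides $s(j)\le-s_*$ with $a(s(j))=j$. ∎

#### 3.1.3. Localization in time

**Lemma 3.4.** *Let $j\in(0,j_0]$, $s=s(j)$ and $\delta>0$. There are $\tau_0>0$, a deterministic function $\theta:[0,\tau_0]\to[0,1]$, and $\Pi$-adapted processes*
$$\chi\in L^2(\Omega;L^\infty(0,\tau_0;H^1))\cap L^p(\Omega\times(0,\tau_0);W^{2,p}),\qquad q\in L^{p'}(\Omega\times(0,\tau_0)\times\mathbb T)$$
*such that $\chi(0)=\chi(\tau_0)=0$,*
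$$d\chi=(q-j)\,d\tau+\theta g\,(d\Pi-\lambda\,d\tau),\qquad\frac1{\tau_0}\mathbb E\int_0^{\tau_0}\!\!\int_{\mathbb T}\big[\Gamma(s+\chi_{yy},q)+(1-\theta)^2\big]\le\delta.$$

*Proof.* Fix $\kappa\in(0,1)$, and write $I(\tau)=\mathbb E\int_0^\tau\|w_{yy}\|_{L^p}^p\le C_0\tau$. There are arbitrarily large $\tau_0$ with
$$I(\tau_0)-I((1-\kappa)\tau_0)\le2C_0\kappa\tau_0.$$
Otherwise $I(\tau)-2C_0\tau$ would increase along a geometric sequence, although it tends to $-\infty$.

For such a $\tau_0$, let $\theta=1$ up to time $(1-\kappa)\tau_0$ and let it then decrease linearly to $0$. Put
$$\chi=\theta\,(w-j\tau),\qquad q=j+\theta\big(\phi(s+w_{yy})-j\big)+\theta'\,(w-j\tau).$$
The equation for $\chi$ follows from (3.3). The integrability follows from (3.4), (3.5) and the pathwise bound $\|w_y(\tau)\|_{L^2}\le\|g'\|_{L^2}(\Pi_\tau+\lambda\tau)$.

The integrand vanishes where $\theta=1$. Elsewhere it is at most
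$$C\big(1+|w_{yy}|^p+(\kappa\tau_0)^{-p'}|w-j\tau|^{p'}\big).$$
By (3.4), its average is at most $C\kappa+o(1)$ as $\tau_0\to\infty$, with $C$ independent of $\kappa$. Choose $\kappa$ small and then $\tau_0$ large. ∎

### 3.2. Construction of the noise

After a translation, $\overline{B(0,2r_*)}\subset D$ for some $r_*>0$. Write $r=|x|$ and $e_r=x/r$, and set
$$J(x)=\frac{Kx}{\max\{r,r_*\}^d},\qquad\omega(r)=(Kr^{1-d})^{1/(p-1)},\qquad\varphi(r)=\int_{r_*}^r\omega^{(2-p)/2}.$$
The divergence of $J$ is a positive constant on $B(0,r_*)$ and vanishes outside it. We fix $K>0$ so that $\int_D\operatorname{div}J=2$. For $r\ge r_*$ we have $J=\omega^{p-1}e_r$ and $\omega^{p-1}(\varphi')^2=\omega$.

#### 3.2.1. One shell

**Lemma 3.5.** *There is a constant $C_*$ with the following property. Let $S=\{r^-<r<r^+\}$, where $r_*\le r^-<r^+\le2r_*$. Let $c>0$ satisfy $j:=c^{1-p}\le j_0$, and let $s=s(j)$ and $\varepsilon>0$. Suppose that $E'\subset E$ has finite and sufficiently large measure $\Lambda$.*

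*Then there are $V\in C_c^\infty(S;\mathbb R^d)$, a deterministic $1$-periodic function $\theta$ with values in $[0,1]$, and adapted processes $\rho,Q$ supported in a compact subset of $S$, such that:*

*(i) $\rho,Q$ have the integrability required in Lemma 2.4, $\rho(0)=0$, $\int_S\rho=0$, and*
$$d\rho=\operatorname{div}Q\,dt+\theta\operatorname{div}V\,\widetilde N(E',dt).$$
*On each interval $[i,i+1]$, the pair $(\rho,Q)$ is the same function of the increments of $N(E',\cdot)$ on that interval.*

*(ii) $\Lambda\|\operatorname{div}V\|_{L^\infty}^2\le C_*c^p$, $\ \|\operatorname{div}V\|_{L^\infty}\le\varepsilon$, and $\Lambda\|V\|_{L^\infty}\|\operatorname{div}V\|_{L^1}\le\varepsilon$.*

*(iii) $\mathbb E\int_0^1(e+\Lambda b)\,dt\le\varepsilon$, where*
$$e(t)=\int_S\Gamma(cs\omega e_r+\nabla\rho,\,J+Q)\,dx,\qquad b(t)=\int_S|\operatorname{div}V|^2\big((1-\theta)^2+\mathbf 1_{\{\rho(t-)<-1\}}\big)dx.$$

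*Proof.* Put $\nu=\Lambda/\lambda$ and $\ell^2=c^{p-2}/\nu$, so that $\ell\to0$ as $\Lambda\to\infty$. In the time variable $\tau=\nu t$, the process $N(E',\cdot)$ has rate $\lambda$.

Take $\delta>0$. Fill each unit interval with as many consecutive intervals of length $\tau_0/\nu$ as possible, and run on each a copy of $(\chi,q,\theta)$ from Lemma 3.4. On the remainder, which has length $O(\ell^2)$, set $(\chi,q,\theta)=(0,j,0)$.

Let $\zeta\in C_c^\infty((r^-,r^+);[0,1])$ equal $1$ except on two end intervals of length $\kappa$. Evaluating $\chi,q,g$ at $y=\varphi(r)/\ell$, define
$$\rho=\operatorname{div}(c\ell^2\zeta\chi J),\qquad Q=c^{p-1}\zeta(q-j)J,\qquad V=c\ell^2\zeta gJ.$$
Since $c\ell^2\nu=c^{p-1}$, assertion (i) holds.

As $\operatorname{div}J=0$ on $S$, we have $\operatorname{div}V=c\ell\omega^{p/2}\zeta g'+O(\ell^2)$. Also $\Lambda c^2\ell^2=\lambda c^p$. This proves (ii) for small $\ell$, with $C_*=2\lambda\|g'\|_{L^\infty}^2\,\omega(r_*)^p$.

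Differentiating $\rho$ and using $c^{p-1}j=1$, we find
$$cs\omega e_r+\nabla\rho=c\omega\,(s+\zeta\chi_{yy}+Z)\,e_r,\qquad J+Q=(c\omega)^{p-1}\big(j+\zeta(q-j)\big)e_r,$$
where $|Z|\le C_\kappa\ell(|\chi|+|\chi_y|)$. The integrand of $e$ is therefore $(c\omega)^p\,\Gamma(s+\zeta\chi_{yy}+Z,\,j+\zeta(q-j))$. Where $\zeta=1$, this gap is at most
$$\Gamma(s+\chi_{yy},q)+|Z|\big((|s+\chi_{yy}|+|Z|)^{p-1}+|q|\big).$$
On the two end intervals it is at most $C(1+|\chi_{yy}|^p+|q|^{p'}+|Z|^p)$.

For $f\ge0$ on $\mathbb T$ and an interval $I\subset[r_*,2r_*]$, a change of variables gives
$$\int_{\{|x|\in I\}}f(\varphi(r)/\ell)\,dx\le C(|I|+\ell)\int_{\mathbb T}f.$$
By Lemma 3.4 and Hölder's inequality,
$$\mathbb E\int_0^1e\,dt\le C\delta+C_\delta\kappa+C_{\delta,\kappa}\ell.$$
Here the constants may depend on $c$, but depend on $\delta,\kappa,\ell$ only as indicated. Finally, $\mathbf 1_{\{\rho<-1\}}\le|\rho|\le C_\kappa\ell(|\chi|+|\chi_y|)$, so (ii) gives $\Lambda\,\mathbb E\int_0^1b\,dt\le C\delta+C_{\delta,\kappa}\ell$. To obtain (iii), choose $\delta$, then $\kappa$, and then $\ell$ small. ∎

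#### 3.2.2. The sequence of shells

Fix $\vartheta\in(p/2,1)$. Replacing $G$ by $\min\{G,(1+r)^\vartheta\}$ keeps $\int G^{-2/p}$ finite, so we may assume $G\le(1+r)^\vartheta$. For $L\ge2$, put $L_k=2^kL$ and
$$H_0=-\int_{2r_*}^{\operatorname{diam}D}\omega\,dr,\qquad H_k=4L_k,\quad C_*c_k^p=G(L_k)^2\quad(k\ge1).$$
The number $c_0$ is a free parameter. Write $s_k=s(c_k^{1-p})$, and define radii by $r_0=2r_*$ and
$$c_k|s_k|\int_{r_{k+1}}^{r_k}\omega\,dr=H_{k+1}-H_k. \tag{3.7}$$
Since $|s_k|\ge s_*$ and $\omega\ge\omega(2r_*)$, the total width required is at most
$$\frac{C(H_1-H_0)}{c_0}+C\sum_{k\ge1}L_kG(L_k)^{-2/p}\le\frac{C(H_1-H_0)}{c_0}+2C\int_L^\infty G^{-2/p}\,dr.$$
We choose $L$, and then $c_0$, so large that $c_k^{1-p}\le j_0$ and $r_k>r_*$ for all $k$. This is where the convergence of the integral is used.

Let $S_k=\{r_{k+1}<r<r_k\}$ and $\varepsilon_k=2^{-k-2}/L_k$. The measure $m$ is $\sigma$-finite and infinite. We can therefore choose disjoint sets $E_k$ whose finite measures $\lambda_k$ are large enough for Lemma 3.5 with data $(S_k,c_k,\varepsilon_k)$. Denote the resulting objects by $V_k,\theta_k,\rho_k,Q_k,e_k,b_k$.

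Take a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $|\psi'|\le2$. Set $\psi_0=1$, and $\psi_k(\xi)=\psi(\xi/L_k)$ for $k\ge1$. Define
$$\eta(x,\xi;z)=\sum_{k\ge0}\mathbf 1_{E_k}(z)\,\psi_k(\xi)\operatorname{div}V_k(x). \tag{3.8}$$

Let $\gamma=4\|\operatorname{div}V_k\|_{L^\infty}/L_k$ on $E_k$, and $\gamma=0$ elsewhere. Then $\gamma\le1$ and
$$\int_E\gamma^2\,dm\le C+16\sum_{k\ge1}G(L_k)^2L_k^{-2}<\infty.$$
Hence (A.3) holds with $\lambda^*=1/2$. For $|\xi|\le R$ only finitely many terms of (3.8) are nonzero, which gives (A.4). The shells are disjoint, and for $k\ge1$ we have $\psi_k(\xi)=0$ unless $\xi\ge L_k$. Therefore $\int_E\eta^2dm\le\max\{C_*c_0^p,G(|\xi|)^2\}$, and $\eta$ has growth $G$.

### 3.3. Proof of Theorem 2.1

Let $u$ solve (1.2) with the coefficient (3.8) and all $h_n=0$. We proceed in four steps.

**Step (i): the comparison process.** Let $\bar u_n$ be the radial Lipschitz function determined by $\bar u_n=H_0$ at $r=r_0$ and
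$$\nabla\bar u_n=c_ks_k\omega e_r\ \text{ on }S_k\ (k\le n),\qquad\nabla\bar u_n=\phi^{-1}(J)\ \text{ elsewhere}.$$
The choice of $H_0$ gives $\bar u_n\le0$ on $\partial D$. By (3.7), $\bar u_n\ge H_k$ on $S_k$ for $k\le n$, and $\bar u_n\ge H_{n+1}-C$ on $B(0,r_{n+1})$. In particular, $\bar u_n\ge-C$ uniformly in $n$.

The process $v_n=\bar u_n+\sum_{k\le n}\rho_k-u$ satisfies
$$dv_n=\Big[\operatorname{div}\Big(J+\sum_{k\le n}Q_k-\phi(\nabla u)\Big)-\operatorname{div}J\Big]dt+\sum_k\delta_k\,\widetilde N(E_k,dt),$$
where $\delta_k=\big(\theta_k\mathbf 1_{\{k\le n\}}-\psi_k(u(t-))\big)\operatorname{div}V_k$. Its trace is nonpositive, so Lemma 2.4 applies with $\Phi=\Upsilon$.

By (3.1), the gradient term in that formula is at most $2\sum_{k\le n}e_k$. Since $\int\rho_k=0$, we also have
$$\int_D\Upsilon(v_n(t))\ge\int_D\bar u_n-\int_Du(t)-|D|,\qquad\int_D\Upsilon(v_n(0))\le\int_D\bar u_n+\|u_0\|_{L^1}+C.$$
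The terms $\int_D\bar u_n$ cancel. Writing $\alpha_k=(\Upsilon'(v_n(t-)),\delta_k)_{L^2}$, we arrive at
$$
\begin{aligned}
\int_Du(t)\ge{}&\int_0^t\!\!\int_D\Upsilon'(v_n)\operatorname{div}J-C-2\sum_{k\le n}\int_0^te_k\,ds\\
&-\sum_k\int_0^t\!\!\int_D\mathcal R_\Upsilon(v_n(s-),\delta_k)\,dx\,N(E_k,ds)-\sum_k\int_0^t\alpha_k\,\widetilde N(E_k,ds),
\end{aligned} \tag{3.9}
$$
where $C$ is independent of $n$ and $t$.

**Step (ii): the jumps with $k\le n$.** Consider a point of $S_k$ at which $v_n(t-)\le2$ and $\rho_k(t-)\ge-1$. If $k\ge1$, then $u(t-)\ge4L_k-3\ge2L_k$ there, so $\psi_k(u(t-))=1$. For $k=0$ this last equality always holds. Consequently,
$$\int_{\{v_n(t-)\le2\}}\delta_k^2\,dx\le b_k.$$
On $\{v_n(t-)>2\}$ we have $\Upsilon'=1$ and, because $|\delta_k|\le1$, also $\mathcal R_\Upsilon=0$. Hence
$$\int_D\mathcal R_\Upsilon(v_n(t-),\delta_k)\le b_k,\qquad\Big|\alpha_k-\int_D\delta_k\Big|^2\le|D|\,b_k. \tag{3.10}$$

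For a.e. $t$, integration by parts gives
$$\int_D\delta_k=-\int_D\psi_k(u)\operatorname{div}V_k=\int_DV_k\cdot\nabla\psi_k(u).$$
We bound the square by the product of these two expressions. By Lemma 3.5(ii),
$$\lambda_k\Big(\int_D\delta_k\Big)^2\le\varepsilon_k\|\nabla\psi_k(u)\|_{L^1}\le C\varepsilon_kL_k\int_D\Big(1+\frac{|\nabla u|^p}{(1+|u|)^2}\Big). \tag{3.11}$$
The last inequality uses $|\psi_k'(\xi)|\le CL_k(1+|\xi|)^{-2}$.

For $n\ge k$, the process $\alpha_k$ does not depend on $n$. With these values of $\alpha_k$, define
$$M(t)=\sum_k\int_0^t\alpha_k\,\widetilde N(E_k,ds),\qquad B(t)=\sum_k\Big(2\int_0^te_k\,ds+\int_0^tb_k\,N(E_k,ds)\Big).$$
Since $\sum\varepsilon_kL_k<\infty$, estimates (3.10), (3.11), (2.2) and Lemma 3.5(iii) show that $M$ is a martingale with $\mathbb EM(t)^2\le C(1+t)$. The process $B$ is nondecreasing and does not involve $u$. Its increments over the intervals $(i,i+1]$ are i.i.d., with mean at most $2\sum\varepsilon_k\le1$.

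**Step (iii): the limit $n\to\infty$.** Fix $t$ and consider the terms of (3.9) with $k>n$. The mean of their remainder part and the variance of their martingale part are both at most
$$C\sum_{k>n}\mathbb E\int_0^t\!\!\int_{E_k}\|\eta(\cdot,u;z)\|_{L^2}^2\,m(dz)\,ds.$$
This is the tail of a convergent series. Moreover, $\Upsilon'(v_n)\to1$ a.e. on $B(0,r_*)$, so the first term on the right of (3.9) tends to $2t$. Therefore
$$\int_Du(t)\,dx\ge2t-C-B(t)-M(t)\qquad\text{a.s.} \tag{3.12}$$
By right continuity, this holds for all $t$ simultaneously.

**Step (iv): conclusion.** The strong law of large numbers gives $\limsup B(t)/t\le1$ a.s. Doob's inequality gives $\sum_i4^{-i}\,\mathbb E\sup_{t\le2^i}M(t)^2<\infty$, so $M(t)/t\to0$ a.s. The growth statement now follows from (3.12).

Let $\mathcal K_R=\{v\in L^2:\int_Dv\le R\}$. We have shown that $P_t\mathbf 1_{\mathcal K_R}(u_0)\to0$ for every $u_0$. By dominated convergence, an invariant measure would give mass zero to every $\mathcal K_R$, which is impossible. ∎

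## 4. Existence of an invariant measure: proof of Theorem 2.2

For a nonnegative process $X$, write $\langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EX(t)\,dt$. We call $X$ *bounded on average* if $\langle\mathbf 1_{\{X>R\}}\rangle\to0$ as $R\to\infty$. It suffices to show that $\|\nabla u\|_{L^p}$ has this property. Tightness then follows from the compact embedding $W_0^{1,p}\subset L^2$, and the invariant measure from the Krylov–Bogoliubov theorem.

### 4.1. Proof under (a)

Put $X=1+\|u\|_{L^2}^2$. Lemma 2.4 gives
$$dX\le\big(-2C_1\|\nabla u\|_{L^p}^p+CX^{\min\{p,2\}/2}\big)dt+dM$$
for a martingale $M$. If $p>2$, Young's inequality absorbs $CX$, so $\langle\|\nabla u\|_{L^p}^p\rangle<\infty$ and we are done.

Let $p\le2$. The function $f(X)=\int_1^Xy^{-p/2}dy$ is nonnegative and concave, so $df(X)\le f'(X(t-))\,dX$. Taking expectations, and using (2.1) for the second bound, we obtain
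$$\Big\langle\frac{\|\nabla u\|_{L^p}^p}{(1+\|u\|_{L^2})^p}\Big\rangle<\infty,\qquad\big\langle\|\nabla\log(1+|u|)\|_{L^p}^p\big\rangle<\infty.$$
By Markov's inequality, it remains to check that for each $R$ the set
$$\big\{v\in W_0^{1,p}:\ \|\nabla v\|_{L^p}\le R(1+\|v\|_{L^2}),\ \ \|\nabla\log(1+|v|)\|_{L^p}\le R\big\}$$
is bounded in $W_0^{1,p}$.

If it is not, it contains a sequence with $\|v_i\|_{L^2}\to\infty$. By the first constraint, a subsequence of $v_i/\|v_i\|_{L^2}$ converges in $L^2$ to a function of norm one. By the second constraint and Poincaré's inequality, $v_i/\|v_i\|_{L^2}\to0$ in measure. This is a contradiction. ∎

### 4.2. Proof under (b)

The function $\Theta(\xi)=\int_0^\xi G(C_2(1+|y|))^{-2/p}dy$ is a diffeomorphism of $\mathbb R$, and (2.1) says that $\langle\|\Theta(u)_x\|_{L^p}^p\rangle<\infty$. In one dimension, a bound on $\|\Theta(u)_x\|_{L^p}$ bounds $\|\Theta(u)\|_{L^\infty}$. It therefore bounds $\|u\|_{L^\infty}$, and then $\|u_x\|_{L^p}$. ∎

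### 4.3. Proof under (c)

**Step (i): random constants.** Fix $x_0\in D$. For $c,\kappa\ge0$, let $Y=Y^{c,\kappa}$ solve
$$dY=(c-\kappa Y)\,dt+\sum_n\big(h_n(Y)-h_n(0)\big)d\beta_n+\int_E\big(\eta(x_0,Y(t-);z)-\eta(x_0,0;z)\big)\widetilde N(dz,dt)$$
with $Y(0)=0$. Since $\lambda^*<1$, a jump cannot change the sign of the difference of two solutions. Itô's formula for the squared positive part of this difference, with Gronwall's lemma, shows that solutions are nondecreasing in the initial value and in $c$. Hence $Y\ge0$, and $Y(t)$ is stochastically nondecreasing in $t$. Also $\kappa\,\mathbb EY\le c$.

Apply Lemma 2.4 to $v=u-Y$ with $\Phi=\Upsilon$. Because $L_\eta$ is bounded, the jumps of $v$ satisfy $|\delta|\le\gamma(z)(\lambda^*|v|+C)$. The remainder $\mathcal R_\Upsilon(v,\delta)$ vanishes unless the segment from $v$ to $v+\delta$ meets $[0,1]$, and this forces $|v|\le C$. Thus $\mathcal R_\Upsilon\le C\gamma^2$. The Wiener correction is bounded as well, and the term with $\vec F$ vanishes. The drift of $Y$ contributes at most $|D|\kappa Y$. We conclude that
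$$\langle I(Y)\rangle\le C(1+c\,\mathbf 1_{\{\kappa>0\}}),\qquad\text{where }I(Y)=\int_D\mathbf 1_{\{1/4\le u-Y\le3/4\}}|u_x|^p\,dx, \tag{4.1}$$
with $C$ independent of $c$ and $\kappa$.

**Step (ii): a dichotomy.** For each $c$, either the laws of $Y^{c,0}(t)$, $t\ge0$, are tight, or $Y^{c,0}(t)\to\infty$ in probability.

To see this, use two-sided noise and start the equation from $0$ at time $-T$. As $T\to\infty$, the value at time $t$ increases to a limit $Y_\infty(t)$. By comparison, $\{Y_\infty(0)<\infty\}\subset\{Y_\infty(1)<\infty\}$ a.s. These events have equal probability by stationarity. The first is therefore shift invariant up to a null set, and so has probability $0$ or $1$.

**Step (iii): separated levels.** We claim that there is $C_3$ with the following property. For every $n$, there are processes $Y_1,\dots,Y_n$ of the above form, each bounded on average, such that
$$\langle I(Y_i)\rangle\le C_3,\qquad\langle\mathbf 1_{\{Y_{i+1}\le Y_i+1\}}\rangle\le n^{-2}. \tag{4.2}$$

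Suppose first that tightness holds for all $c$. Let $Z=Y^{c+K,0}-Y^{c,0}\ge0$ and apply the scalar Itô formula to $\Upsilon(2-Z)$. The second-order terms are bounded as in Step (i), uniformly in $c$ and $K$. Hence $K\langle\mathbf 1_{\{Z\le1\}}\rangle\le C$, and we may take $Y_i=Y^{iK,0}$ with $K$ large.

Otherwise, fix $c$ such that $Y^{c,0}(t)\to\infty$ in probability. For all $R$ and $t$, stochastic monotonicity gives
$$\langle\mathbf 1_{\{Y^{c,\kappa}\le R\}}\rangle\le\mathbb P(Y^{c,\kappa}(t)\le R).$$
Letting $\kappa\to0$ and then $t\to\infty$ shows that the left side tends to $0$ with $\kappa$. For $\kappa>0$, the process $Y^{c,\kappa}$ is bounded on average because $\mathbb EY^{c,\kappa}\le c/\kappa$. We can thus take $Y_i=Y^{c,\kappa_i}$, choosing each $\kappa_{i+1}>0$ sufficiently small after $\kappa_i$. In both cases, (4.1) gives a constant $C_3$ independent of $n$.

**Step (iv): conclusion.** Suppose that all the gaps $Y_{i+1}-Y_i$ exceed $1$ and that $\max u>Y_n+1$. Since $u$ vanishes on $\partial D$, it crosses the $n$ disjoint intervals $Y_i+[1/4,3/4]$. Hölder's inequality gives $\sum_iI(Y_i)\ge|D|^{1-p}(n/2)^p$. By (4.2),
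$$\langle\mathbf 1_{\{\max u>Y_n+1\}}\rangle\le n^{-1}+Cn^{1-p}.$$
Here $Y_n$ is bounded on average, $n$ is arbitrary and $p>1$. Hence $\max u$ is bounded on average.

The process $-u$ solves an equation satisfying the same assumptions, so $\|u\|_{L^\infty}$ is bounded on average. Finally,
$$\|u_x\|_{L^p}^p\le(1+\|u\|_{L^\infty})^2\int_D\frac{|u_x|^p}{(1+|u|)^2}\,dx,$$
and (2.2) completes the proof. ∎

**Remark 4.1.** We do not know whether parts (b) and (c) of Theorem 2.2 extend to $d\ge2$. Nor do we know whether Theorem 2.1 has an analogue for $x$-dependent Wiener noise. Our construction uses jumps in an essential way: with a Brownian motion in (3.3), the symmetry $w\mapsto-w$ would force $a(0)=0$.
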